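# Pointwise stationarity in smooth binary optimal control with optimal evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** Hahn, Leyffer and Sager proved that binary trust-region steepest descent satisfies the first-order optimality condition up to an error $\varepsilon$ *on average* after finitely many steps, provided the objective is bounded below and has a Lipschitz derivative. We give a modified method that satisfies the condition up to $\varepsilon$ *almost everywhere*, given gradients that are accurate in $L^\infty$. For objectives bounded below, a continuous derivative suffices for termination. If derivatives up to order $p$ are available and the $p$-th is $\alpha$-Hölder continuous, the method needs $O(\varepsilon^{-q/(q-1)})$ evaluations, where $q=p+\alpha$. We prove that no randomized algorithm has a better worst-case rate on this class, even if it may evaluate all derivatives at fractional controls. For the averaged criterion, the same lower bound holds up to a polylogarithmic factor.

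**Keywords** Binary optimal control · Trust-region methods · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 49M05 · 90C30 · 90C48 · 90C60

## 1 Introduction

This paper concerns the problem

$$\min_U\ \mathcal J(U):=J(\nu(U))\quad\text{s.t.}\quad U\in\Sigma, \tag{1}$$

in which $(\Omega,\Sigma,\mu)$ is a finite atomless measure space, $\nu$ is a vector measure and $J$ is differentiable. We scale $\mu$ so that $\mu(\Omega)=1$. A typical instance is

$$\min_{y,w}\ \varphi(y(1))\quad\text{s.t.}\quad \dot y=f_0(y)+wf_1(y),\quad y(0)=y_0,\quad w(t)\in\{0,1\}, \tag{2}$$

where $w=\nu(U)=\chi_U\in L^1(0,1)$. Switching the control on a small set $D$ changes the objective by approximately $\int_Dg_U\,d\mu$, where $g_U$ is the gradient density. Local minimizers satisfy $g_U\ge0$ almost everywhere.

Hahn, Leyffer and Sager [8] introduced a trust-region method for (1). Their main result [8, Thm. 3] assumes that $\mathcal J$ is bounded below and that $J'$ is Lipschitz continuous on the convex hull of $\nu(\Sigma)$. It states that the method stops at a set $U$ with

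$$\int_\Omega\max\{0,-g_U\}\,d\mu\le\varepsilon. \tag{3}$$

No rate is stated, but the proof gives $O(\varepsilon^{-2})$ iterations.

Manns, Hahn, Kirches, Leyffer and Sager [10] added a compactness assumption and obtained stationarity of weak-∗ limits for the relaxed problem. Manns [9] studied trust-region convergence in metric spaces. Wachsmuth [11,12] analyzed line-search methods over sets for problems with linear state equations and showed that the integrated residual tends to zero. He also noted that Ekeland's principle yields the *existence* of sets with $g_U\ge-\varepsilon$ almost everywhere [11, Rem. 4.4]. We show how to compute such sets and determine how many evaluations this takes.

For continuous variables in Euclidean space, the corresponding question is well understood. Taylor models of degree $p$ give the rate $\varepsilon^{-(p+1)/p}$ [1], and there are Hölder versions [4] and a trust-region version for $p=2$ [5]. Gratton, Jerad and Toint [6] treat unconstrained problems in uniformly smooth Banach spaces, a class that excludes $L^1$. Carmon, Duchi, Hinder and Sidford [3] proved matching Euclidean lower bounds. Guzmán and Nemirovski [7] proved non-Euclidean lower bounds for convex problems.

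These lower bounds do not settle the complexity of (1). On a probability space, smoothness in $L^1$ is much more restrictive than smoothness in $L^2$. For instance, a Hessian that is bounded on $L^1(0,1)$ has a bounded kernel and is therefore Hilbert–Schmidt on $L^2(0,1)$. The controls also lie in a bounded set. Either feature might have permitted faster algorithms.

**Contribution** We strengthen [8, Thm. 3] for a modified algorithm. Assuming that $\mathcal J$ is bounded below, Theorem 1 gives the following.

1. With gradients accurate in $L^\infty$, the output satisfies $g_U\ge-\varepsilon$ almost everywhere. Under the smoothness hypothesis of [8], this takes $O(\varepsilon^{-2})$ iterations. With gradients accurate only in $L^1$, the first-order method still reaches (3) at this rate.
2. Continuity of the derivative suffices for finite termination. Neither compactness nor a Lipschitz condition is needed.
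3. With derivatives up to order $p$, the last of them $\alpha$-Hölder continuous, the number of iterations is $O(\varepsilon^{-q/(q-1)})$, where $q=p+\alpha$. For a Lipschitz Hessian this is $O(\varepsilon^{-3/2})$. Higher-order methods were left as future work in [8].

Theorem 2 is the main technical result. It shows that, for every $q>1$, the bound for pointwise stationarity is optimal among all randomized algorithms, up to a factor depending only on $q$. This holds for small $\varepsilon$ whenever the initial optimality gap is at most the Hölder constant. For criterion (3), the bound is optimal up to a polylogarithmic factor, which we have not been able to remove.

All bounds count evaluations of $J$ and its derivatives. They do not count the work spent on the Taylor models. The state dimension of the worst-case problems grows as $\varepsilon\to0$.

**Outline** Section 2 fixes notation. Section 3 develops the algorithm and proves the upper bounds. Section 4 constructs the worst-case problems and proves the lower bounds. Section 5 lists what remains open.

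## 2 Preliminaries and notation

We write $t^-:=\max\{0,-t\}$ and $d(U,V):=\mu(U\triangle V)$, and we identify sets at distance zero. The metric space $(\Sigma,d)$ is complete. Since $\mu$ is atomless, each $D\in\Sigma$ contains an increasing family $(D_t)_{0\le t\le\mu(D)}$ with $\mu(D_t)=t$. See [2] for these facts.

We call $\mathcal F\colon\Sigma\to\mathbb R$ *differentiable* if for each $U$ there is $\nabla\mathcal F(U)\in L^\infty(\mu)$ with

$$\mathcal F(V)=\mathcal F(U)+\int_\Omega\nabla\mathcal F(U)\,(\chi_V-\chi_U)\,d\mu+o(d(U,V)).$$

**Lemma 1** *Let $\mathcal F$ be differentiable, and let $\|\nabla\mathcal F(W)\|_\infty\le b$ whenever $U\triangle W\subseteq U\triangle V$. Then $|\mathcal F(V)-\mathcal F(U)|\le b\,d(U,V)$.*

*Proof* Choose $(D_t)$ as above for $D=U\triangle V$, and put $\phi(t):=\mathcal F(U\triangle D_t)$. At every $t$ we have $\limsup_{t'\to t}|\phi(t')-\phi(t)|/|t'-t|\le b$. A function on an interval with this property is $b$-Lipschitz. □

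## 3 Algorithm

Section 3.1 introduces the models and Sect. 3.2 the stopping criterion. Section 3.3 verifies the smoothness hypothesis for (2). Section 3.4 presents the method and its analysis. The following is assumed throughout.

**Assumption 1**

1. $(\Omega,\Sigma,\mu)$ is an atomless probability space and $Y$ is a Banach space.
2. $\nu\colon\Sigma\to Y$ is a vector measure with $\|\nu(D)\|\le c_\nu\mu(D)$ for all $D\in\Sigma$.
3. For some integer $p\ge1$, $J$ is $p$ times Fréchet differentiable on an open set containing $\nu(\Sigma)$.
4. $\mathcal J=J\circ\nu$ is bounded below.

### 3.1 Taylor expansion

For $\ell\in Y^*$, the signed measure $\ell\circ\nu$ has a density of $L^\infty$ norm at most $c_\nu\|\ell\|$. Moreover, $\nu(V)-\nu(U)=\nu(V\setminus U)-\nu(U\setminus V)$ has norm at most $c_\nu d(U,V)$. Hence $\mathcal J$ is differentiable, and $\nabla\mathcal J(U)$ is the density of $J'(\nu(U))\circ\nu$. The gradient density of [8] is

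$$g_U=(1-2\chi_U)\,\nabla\mathcal J(U).$$

The Taylor model of degree $p$ at $U$ is the differentiable set function

$$\mathcal T_U(V):=\sum_{k=0}^p\frac1{k!}J^{(k)}(\nu(U))[\nu(V)-\nu(U)]^k .$$

Bounding the second derivative of the Taylor polynomial on the ball of radius $c_\nu$ around $\nu(U)$ gives

$$\|\nabla\mathcal T_U(V)-\nabla\mathcal T_U(W)\|_\infty\le\Lambda_U\,d(V,W),\qquad \Lambda_U:=\sum_{k=2}^p\frac{c_\nu^k\|J^{(k)}(\nu(U))\|}{(k-2)!}. \tag{4}$$

For $p=1$ we have $\Lambda_U=0$. For $p\ge2$, any upper bound may be used in place of $\Lambda_U$. Our rates require the following hypothesis, which involves only binary controls.

**Assumption 2** There are $\alpha\in(0,1]$ and $H>0$ such that, with $q:=p+\alpha$,

$$\|\nabla\mathcal J(V)-\nabla\mathcal T_U(V)\|_\infty\le H\,d(U,V)^{q-1}\qquad\forall U,V\in\Sigma .$$

If $J^{(p)}$ is $\alpha$-Hölder continuous with constant $L$ on $\operatorname{conv}\nu(\Sigma)$, then Taylor's formula for $J'$ gives Assumption 2 with $H=Lc_\nu^q$. In particular, the hypotheses of [8, Thm. 3] imply it with $p=\alpha=1$.

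### 3.2 Optimality criterion

Let $\varepsilon>0$ and $\kappa\ge0$. We call $U$ *$(\varepsilon,\kappa)$-stationary* if

$$\int_Dg_U\,d\mu\ge-\varepsilon(\mu(D)+\kappa)\qquad\forall D\in\Sigma. \tag{5}$$

This is equivalent to $\int_\Omega(g_U+\varepsilon)^-d\mu\le\varepsilon\kappa$, and it implies $\int_\Omega g_U^-\,d\mu\le(1+\kappa)\varepsilon$. For $\kappa=0$ it says that $g_U\ge-\varepsilon$ almost everywhere, and we then call $U$ *pointwise $\varepsilon$-stationary*. Positive values of $\kappa$ accommodate gradients known only in $L^1$.

For (2), pointwise stationarity means that the control minimizes the Hamiltonian to within $\varepsilon$ at almost every time. Criterion (3), in contrast, allows violations of order one on a set of measure $\varepsilon$.

When $q=2$, one can pass from (3) to the pointwise criterion, but at a high price. If (3) holds with tolerance $\varepsilon^2/(4H)$, then $\{g_U<-\varepsilon/2\}$ has measure at most $\varepsilon/(2H)$, and switching it gives a pointwise $\varepsilon$-stationary set. Combined with the analysis in [8], this gives a bound of order $\varepsilon^{-4}$. Theorem 1 reduces it to $\varepsilon^{-2}$.

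### 3.3 ODE-constrained optimal control

Suppose that $f_0,f_1,\varphi$ in (2) are $C^\infty$ on $\mathbb R^n$, and that the trajectories for all measurable $0\le w\le1$ exist and are uniformly bounded. Then Assumption 2 holds for every $p$ with $\alpha=1$.

To see this, consider the map

$$E(y,w):=y-y_0-\int_0^{\,\cdot}\big(f_0(y)+wf_1(y)\big)\,dt$$

from $C([0,1];\mathbb R^n)\times L^1(0,1)$ to $C([0,1];\mathbb R^n)$. It is smooth, and each of its derivatives is bounded on bounded sets. The operator $\partial_yE$ is of Volterra type. By Gronwall's inequality, its inverse is also bounded on bounded sets. The implicit function theorem now shows that $J$ is smooth near $\{0\le w\le1\}$ and that each derivative of $J$ is bounded on this convex set.

This covers the Lotka–Volterra fishing problem, after rescaling time and treating the running cost as a state. The required bound on the trajectories is given in [8, Sect. 4.2].

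### 3.4 Algorithm

We allow an error $e\in L^1(\mu)$ in the computed gradient at $U$. The resulting model and its gradient density at $V$ are

$$\mathcal M(V):=\mathcal T_U(V)+\int_\Omega e\,(\chi_V-\chi_U)\,d\mu,\qquad \tilde g_V:=(1-2\chi_V)(\nabla\mathcal T_U(V)+e).$$

For a trust-region radius $\Delta$, we require

$$\int_D|e|\,d\mu\le\frac\varepsilon{32}\big(\mu(D)+\min\{\kappa,\Delta\}\big)\qquad\forall D\in\Sigma. \tag{6}$$

It suffices that $\|e\|_\infty\le\varepsilon/32$ or that $\|e\|_1\le\varepsilon\min\{\kappa,\Delta\}/32$.

The step switches pieces of the set on which the model violates the optimality condition. Once this set is small, it is switched entirely.

**Procedure 1: FindStep$(U,\mathcal M,\Delta,\varepsilon)$**

1. Set $V\leftarrow U$, $\ell\leftarrow0$ and $\tau\leftarrow\min\{\Delta/2,\ \varepsilon/(8\Lambda_U)\}$, where $\varepsilon/0:=\infty$.
2. Set $S\leftarrow\{\tilde g_V<-\varepsilon/2\}$. If $\mu(S)\le\tau$, return $V\triangle S$ and call the step *short*.
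3. Choose any measurable $D\subseteq S$ with $\tau/2\le\mu(D)\le\tau$. Set $V\leftarrow V\triangle D$ and $\ell\leftarrow\ell+\mu(D)$.
4. If $\ell\ge\Delta/4$, return $V$ and call the step *long*. Otherwise go to line 2.

For $p=1$, the procedure returns during its first pass.

**Lemma 2** *Procedure 1 terminates. Its output $V$ satisfies $d(U,V)\le\Delta$, and the predicted decrease $\mathrm{pred}:=\mathcal M(U)-\mathcal M(V)$ is at least $\frac38\varepsilon\,d(U,V)$. For a long step, $\mathrm{pred}\ge\frac3{32}\varepsilon\Delta$. For a short step, $\tilde g_V\ge-\frac58\varepsilon$ almost everywhere.*

*Proof* Each execution of line 3 adds at least $\tau/2$ to $\ell$, so the procedure terminates. The measures of all switched sets sum to at most $\Delta/4+\tau\le\Delta$, and this sum bounds $d(U,V)$.

Let $V$ be an intermediate set, and let $D\subseteq S$ have measure at most $\tau$. Apply Lemma 1 and (4) to $\mathcal T_U$ minus its linearization at $V$. This gives

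$$\mathcal M(V\triangle D)-\mathcal M(V)\le\int_D\tilde g_V\,d\mu+\Lambda_U\mu(D)^2\le-\tfrac38\varepsilon\mu(D). \tag{7}$$

Summation proves both bounds on $\mathrm{pred}$.

The last switch of a short step changes $\nabla\mathcal T_U$ by at most $\Lambda_U\tau\le\varepsilon/8$. Outside $S$, the new density is therefore at least $-\varepsilon/2-\varepsilon/8$. On $S$, the factor $1-2\chi_V$ changes sign, so the new density is at least $\varepsilon/2-\varepsilon/8$. □

The outer loop reduces the radius after every short step, even an accepted one.

**Algorithm 2: Trust-region descent to pointwise stationarity**

*Input:* $U_0\in\Sigma$, $\Delta_0\in(0,1]$, $\varepsilon>0$ and $\kappa\ge0$, with $\kappa=0$ if $p\ge2$.

For $i=0,1,2,\dots$:

1. Form a model $\mathcal M_i$ at $U_i$ whose error $e_i$ satisfies (6) with $\Delta=\Delta_i$. Let $\tilde g_i$ be its gradient density at $U_i$.
2. If $\int_\Omega(\tilde g_i+\frac78\varepsilon)^-d\mu\le\frac78\varepsilon\kappa$, stop and return $U_i$.
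3. Compute $V_i\leftarrow\text{FindStep}(U_i,\mathcal M_i,\Delta_i,\varepsilon)$, with predicted decrease $\mathrm{pred}_i$.
4. If $\mathcal J(U_i)-\mathcal J(V_i)\ge\frac12\mathrm{pred}_i$, accept the step and set $U_{i+1}\leftarrow V_i$. Otherwise set $U_{i+1}\leftarrow U_i$.
5. If the step is accepted and long, call the iteration *successful* and set $\Delta_{i+1}\leftarrow\min\{1,2\Delta_i\}$. Otherwise set $\Delta_{i+1}\leftarrow\Delta_i/2$.

The algorithm uses neither $H$ nor $\alpha$.

**Theorem 1** *Let Assumption 1 hold, and let $\Gamma\ge\mathcal J(U_0)-\inf\mathcal J$. Any set $U$ returned by Algorithm 2 is $(\varepsilon,\kappa)$-stationary and satisfies $\mathcal J(U)\le\mathcal J(U_0)$. Moreover:*

*(a) If $p=1$ and $\nabla\mathcal J\colon\Sigma\to L^\infty(\mu)$ is continuous, the algorithm stops after finitely many iterations. This applies whenever $J'$ is continuous.*

*(b) Under Assumption 2, the number of iterations is at most*

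$$\frac{43\,\Gamma}{\varepsilon\Delta_*}+\log_2\frac{\Delta_0}{\Delta_*}+2,\qquad\text{where}\quad \Delta_*:=\min\Big\{\Delta_0,\ \frac12\Big(\frac\varepsilon{32H}\Big)^{1/(q-1)}\Big\}. \tag{8}$$

*Proof* The test in line 2 is equivalent to

$$\int_D\tilde g_i\,d\mu\ge-\tfrac78\varepsilon(\mu(D)+\kappa)\qquad\forall D\in\Sigma. \tag{9}$$

Together with (6), this implies (5). Since $\mathrm{pred}_i\ge0$, the objective never increases. A successful iteration decreases it by at least $\frac3{64}\varepsilon\Delta_i$, so

$$\sum_{i\text{ successful}}\Delta_i\le\frac{64\,\Gamma}{3\varepsilon}. \tag{10}$$

Call iteration $i$ *accurate* if $\|\nabla\mathcal J(W)-\nabla\mathcal T_{U_i}(W)\|_\infty\le\varepsilon/32$ whenever $d(U_i,W)\le\Delta_i$. Both parts of the theorem follow from one claim.

*Claim. If iteration $i$ is accurate and the algorithm does not stop in it, then either it is successful or the algorithm stops in iteration $i+1$.*

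Put $d_i:=d(U_i,V_i)$ and $\kappa_i:=\min\{\kappa,\Delta_i\}$. We first check that $\mathrm{pred}_i\ge\frac3{32}\varepsilon\kappa_i$. This follows from Lemma 2 if $\kappa=0$ or the step is long. In the remaining case, $p=1$ and the step switches exactly the set $S=\{\tilde g_i<-\varepsilon/2\}$. Since the stopping test failed,

$$\mathrm{pred}_i=-\int_S\tilde g_i\,d\mu\ge\int_\Omega(\tilde g_i+\tfrac78\varepsilon)^-d\mu>\tfrac78\varepsilon\kappa .$$

Now apply Lemma 1 to $\mathcal J-\mathcal T_{U_i}$, and use (6) and Lemma 2:

$$|\mathcal J(V_i)-\mathcal M_i(V_i)|\le\frac\varepsilon{32}(2d_i+\kappa_i)\le\frac1{32}\Big(\frac{16}3+\frac{32}3\Big)\mathrm{pred}_i=\frac12\mathrm{pred}_i .$$

As $\mathcal M_i(U_i)=\mathcal J(U_i)$, the step is accepted. If it is long, the iteration is successful. If it is short, Lemma 2 and accuracy give

$$\tilde g_{i+1}\ge-\tfrac58\varepsilon-\tfrac1{32}\varepsilon-|e_i|-|e_{i+1}|\quad\text{a.e.}$$

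By (6), inequality (9) then holds in iteration $i+1$. This proves the claim.

(a) Suppose that the algorithm never stops. Successful iterations at most double the radius, and all others halve it. Hence

$$\sum_i\Delta_i\le2\Delta_0+4\sum_{i\text{ successful}}\Delta_i<\infty .$$

It follows that $\Delta_i\to0$ and that $(U_i)$ converges to some $U^*\in\Sigma$. For $p=1$ we have $\nabla\mathcal T_{U_i}(W)=\nabla\mathcal J(U_i)$. Continuity at $U^*$ therefore makes all sufficiently late iterations accurate. By the claim, they are successful. The radii are then eventually nondecreasing, a contradiction.

(b) Suppose that the algorithm does not stop in iterations $0,\dots,n$. Every iteration with $\Delta_i\le(\varepsilon/(32H))^{1/(q-1)}$ is accurate. If also $i<n$, it is successful by the claim. Consequently $\Delta_i\ge\Delta_*$ for all $i\le n$.

Let $n_s$ of the iterations $0,\dots,n-1$ be successful. By (10), $n_s\le64\Gamma/(3\varepsilon\Delta_*)$. From $\Delta_*\le\Delta_n\le2^{2n_s-n}\Delta_0$ we obtain $n\le2n_s+\log_2(\Delta_0/\Delta_*)$. Counting iteration $n$ and the final iteration gives (8). □

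The bound (8) does not depend on $\kappa$. Taking $p=1$, $\kappa=1$ and tolerance $\varepsilon/2$ yields (3) from gradients with $\|e_i\|_1\le\varepsilon\Delta_i/64$. Up to the constant, this is the accuracy requirement of [8].

## 4 Worst-case problems

Fix $q=p+\alpha$. In this section, $C$ denotes constants that depend only on $q$ and may change from line to line.

We use the zero-chain method in the form given by Carmon et al. [3]. One builds a function of many coordinates such that each evaluation reveals only one new coordinate, and such that the gradient stays large until the last coordinate is reached. The coordinates are then hidden at random, as in [3,14]. Our treatment of large negative coordinates also adapts a device from [3].

The difficulty is that our embedding into $L^1$ needs smoothness in the *maximum norm* of the coordinates. The chain in [3] is a sum of $T$ links, and its smoothness constant in that norm is of order $T$. We replace the sum by nested convex combinations, whose weights vary on coarser scales. The relation between the scales is inspired by Whitney's function that is not constant on a connected set of critical points [13].

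### 4.1 Scales

Let $T=2^K$ with $K\in\mathbb N$, and put

$$\beta:=\tfrac14\min\{1/q,\ 1-1/q\},\qquad\eta:=\alpha\beta/4 .$$

Set $t_0=m_0=s_0=1$. As long as $t_{j-1}<T$, let $\omega_j:=\min\{t_{j-1},\,T/t_{j-1}\}$, let $m_j$ be the largest power of two not exceeding $\max\{2,\omega_j^\eta\}$, and set

$$t_j:=m_jt_{j-1},\qquad s_j:=t_{j-1}^{1/q}\,\omega_j^\beta .$$

The process ends at an index $M$ with $t_M=T$. A block of level $j$ will consist of $m_j$ blocks of level $j-1$ and $m_j$ new coordinates of scale $s_j\ge1$.

**Lemma 3** *We have $M\le C\log(K+1)$, $\sum_{j=1}^M\omega_j^{-\eta}\le C$ and $\sum_{j=0}^Mm_js_j\le CT^{1/q}$. For $1\le j\le M$, the number $\lambda_j:=m_j\omega_j^{-\beta}$ is at most $2$, and*

$$\frac{m_js_j}{t_{j-1}}+\frac{m_js_j}{\min\{s_{j-1},s_j\}^q}+m_j\lambda_j^\alpha\le C\omega_j^{-\eta}. \tag{11}$$

*Proof* We have $\omega_j^{\eta/2}\le m_j\le2\omega_j^\eta$ and $t_1=2$. While $t_{j-1}\le\sqrt T$, each step multiplies $\log t_j$ by at least $1+\eta/2$. Afterwards, each step multiplies the integer $\log_2(T/t_j)$ by at most $1-\eta/2$. This bounds $M$.

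Each power of two occurs at most twice among the $\omega_j$, which bounds the first sum. From $t_{j-1}\le T/\omega_j$ and $1/q\ge4\beta$ we get

$$m_js_j\le2t_{j-1}^{1/q}\omega_j^{2\beta}\le2T^{1/q}\omega_j^{-2\beta},$$

which bounds the second sum.

From $\omega_j\le t_{j-1}$ and $1/q\le1-4\beta$ we get $m_js_j\le2t_{j-1}^{1-2\beta}$. Also,

$$\min\{s_{j-1},s_j\}^q\ge t_{j-1}/m_{j-1}\ge\tfrac12t_{j-1}^{1-\eta}.$$

The first two terms in (11) are thus at most $4t_{j-1}^{-\beta}\le4\omega_j^{-\eta}$ each. Finally, $\lambda_j\le2\omega_j^{\eta-\beta}\le2$ and $m_j\lambda_j^\alpha\le4\omega_j^{2\eta-\alpha\beta}=4\omega_j^{-2\eta}$. □

### 4.2 A nested chain

There are two variants, indexed by $\iota\in\{0,1\}$. We use $\iota=0$ for the pointwise criterion and $\iota=1$ for criterion (3).

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix also a smooth nondecreasing function $\zeta\ge0$ with $\zeta'(t)\ge1$ for $1\le|t|\le2$, and with $\zeta'(t)=0$ for $|t|\le\frac12$ and for $|t|\ge3$. Define

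$$\theta(t):=\psi(t)+\iota\psi(-t),\qquad h(t):=\psi(t)+\iota(1-\psi(-t)),$$

$$\Phi_j(t):=\int_{-\infty}^t\psi(u+6m_j+2)\,\psi(4-u)\,du .$$

Then $0\le\theta\le1$, $0\le h\le1+\iota$ and $h'=|\theta'|$. The function $\Phi_j$ is nondecreasing with values in $[0,10m_j]$. Its derivative equals $1$ on $[-6m_j,2]$ and $0$ on $[3,\infty)$.

For $j\ge1$, define the link

$$P_j(z,y):=s_j\Big[\theta\Big(\frac z{s_{j-1}}\Big)\Phi_j\Big(\frac y{s_j}\Big)+10\,\iota\,m_j\Big(1-\psi\Big(\frac{-z}{s_{j-1}}\Big)\Big)\Big].$$

It takes values in $[0,20m_js_j]$. Since $0\le\Phi_j\le10m_j$, we have $\partial_zP_j\ge0$. This derivative vanishes unless $s_{j-1}<|z|<2s_{j-1}$.

We now define smooth bounded functions $G_j\colon\mathbb R^{n_j}\to[0,\infty)$. Let $n_0:=1$ and $G_0:=\Phi_0$. The coordinate of $G_0$ has *level* $0$.

For $j\ge1$, write $m=m_j$ and $s=s_j$. Let $n_j:=m(n_{j-1}+1)$, and order the coordinates as

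$$x=(x^1,y_1,x^2,y_2,\dots,x^m,y_m),\qquad x^b\in\mathbb R^{n_{j-1}},\quad y_b\in\mathbb R .$$

The coordinates $y_b$ have level $j$, and those in $x^b$ keep their levels. Let $z^b$ be the last coordinate of $x^b$. It has level $j-1$. With $\theta_0:=1$ and $\theta_b:=\theta(y_b/s)$, put

$$\pi_b:=\theta_{b-1}\prod_{k=b}^{m-1}(1-\theta_k),\qquad F_b:=G_{j-1}(x^b)+P_j(z^b,y_b)\qquad(1\le b\le m).$$

The weights $\pi_b$ are nonnegative, and their sum telescopes to $1$. Each $F_b$ takes values in $[0,W_j]$, where $W_j:=\sup G_{j-1}+20ms$. Finally, let

$$G_j(x):=\sum_{b=1}^m\pi_bF_b+\sum_{b=1}^{m-1}\big[W_j\,h(y_b/s)+s\,\zeta(y_b/s)\big]. \tag{12}$$

Once block $b$ is complete, the link pushes $y_b$ upward, which moves the weight to block $b+1$. The second sum prevents stationary points during this transfer. Note that $n_j\ge t_j$.

**Lemma 4** *For $0\le j\le M$ and $x\in\mathbb R^{n_j}$, the following hold.*

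1. *All partial derivatives of $G_j$ are nonnegative. If coordinate $l$ has level $i$ and $x_l\ge3s_i$, then $\partial_lG_j(x)=0$.*
2. *If $l\ge2$ and $|x_{l-1}|,|x_l|\le\frac12$, then $\partial_lG_j(x)=0$.*
3. *Suppose that $\theta(x_{n_j}/s_j)<1$. If $\iota=0$, suppose also that, for each $i$, all coordinates of level $i$ are at least $-6m_is_i$. Then there is a level $i$ at which at most $m_i$ partial derivatives of $G_j$ are nonzero and the largest is at least $1$.*

*Proof* We use induction on $j$. For $j=0$, parts 1 and 2 are immediate. The hypotheses of part 3 give $x\in[-6,2]$, where $\Phi_0'=1$.

Let $j\ge1$. For a coordinate $l$ in $x^b$,

$$\partial_lG_j=\pi_b\big(\partial_lG_{j-1}(x^b)+\mathbf 1_{\{l\text{ is last in }x^b\}}\,\partial_zP_j(z^b,y_b)\big). \tag{13}$$

For $b<m$, regard $\sum_k\pi_kF_k$ as a function of $\theta_b\in[0,1]$, with the other $\theta_k$ and all $F_k$ fixed. It is affine with values in $[0,W_j]$, so its slope $E_b$ satisfies $|E_b|\le W_j$. We have

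$$\partial_{y_b}G_j=\pi_b\,\theta\Big(\frac{z^b}{s_{j-1}}\Big)\Phi_j'\Big(\frac{y_b}s\Big)+\mathbf 1_{\{b<m\}}\Big(\zeta'+\frac{W_jh'+E_b\theta'}s\Big)\Big(\frac{y_b}s\Big). \tag{14}$$

Here $W_jh'+E_b\theta'\ge0$, because $h'=|\theta'|$. Part 1 follows from (13) and (14).

For part 2 there are three cases.

- If $x_l=y_b$, its predecessor is $z^b$, and every term in (14) vanishes.
- If $x_l$ is the first coordinate of $x^b$, then $b\ge2$ and its predecessor is $y_{b-1}$. Hence $\pi_b=0$.
- Otherwise $x_l$ and its predecessor both lie in $x^b$. Both terms in (13) vanish, the first by induction.

For part 3, suppose first that $0<\theta_b<1$ for some $b<m$. Then $1<|y_b|/s<2$, and (14) gives $\partial_{y_b}G_j\ge\zeta'(y_b/s)\ge1$. There are only $m_j$ coordinates of level $j$, so $i=j$ works.

Otherwise, exactly one weight $\pi_b$ equals $1$. For this index $\theta_b<1$, by the definition of $\pi_b$ if $b<m$ and by hypothesis if $b=m$. In both variants it follows that $y_b/s\in[-6m,2]$, so $\Phi_j'(y_b/s)=1$. If $\theta(z^b/s_{j-1})=1$, then $\partial_{y_b}G_j\ge1$, and again $i=j$ works.

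If $\theta(z^b/s_{j-1})<1$, the induction hypothesis applies to $x^b$ and gives a level $i<j$. By (13), the partial derivatives in the other blocks vanish. Those in $x^b$ agree with the partial derivatives of $G_{j-1}$, except that the one for $z^b$ may be larger. This exception affects only level $j-1$, of which $x^b$ has just $m_{j-1}$ coordinates. So the same level $i$ works for $G_j$. □

### 4.3 Smoothness

Equip $\mathbb R^n$ with the maximum norm and multilinear forms with the induced norm. For a smooth function $f$, let $|f|_k:=\sup_x\|D^kf(x)\|$, and let $[f]_k$ be the $\alpha$-Hölder constant of $D^kf$. Then

$$[f]_k\le(2|f|_k)^{1-\alpha}\,|f|_{k+1}^\alpha. \tag{15}$$

For $r>0$ and $B_r(f):=r^{-q}|f|_0+[f]_p$, we also have the standard interpolation inequalities

$$|f|_k\le Cr^{q-k}B_r(f),\qquad[f]_k\le Cr^{p-k}B_r(f)\qquad(0\le k\le p). \tag{16}$$

Their constants do not depend on $n$. Indeed, the Taylor polynomial of degree $p$ at any point is bounded by $r^qB_r(f)$ on the ball of radius $r$. Restricting it to lines through the center shows that each homogeneous part is bounded there by $Cr^qB_r(f)$. Polarization gives the first inequality. The second follows from (15) for $k<p$ and is trivial for $k=p$.

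**Lemma 5** *We have $|G_M|_0\le C(1+\iota)^MT$ and $[G_M]_p\le C(1+\iota)^M$.*

*Proof* From (12), $|G_j|_0\le(1+\iota)m_jW_j+Cm_js_j$. Dividing by $t_j$ and using (11) gives

$$\frac{|G_j|_0}{t_j}\le(1+\iota)\Big(\frac{|G_{j-1}|_0}{t_{j-1}}+C\omega_j^{-\eta}\Big).$$

Since $\sum_j\omega_j^{-\eta}\le C$, we obtain $|G_j|_0\le C(1+\iota)^jt_j$ and $W_j\le C(1+\iota)^jt_{j-1}$.

Fix $j\ge1$ and put $r:=t_{j-1}^{1/q}$, so that $mr/s=\lambda_j$. The link has two variables and satisfies $|P_j|_k\le Cms\min\{s_{j-1},s_j\}^{-k}$ for $k\le p+1$. By (15) and (11),

$$[F_b]_p\le[G_{j-1}]_p+C\omega_j^{-\eta},\qquad B:=\max_bB_r(F_b)\le[G_{j-1}]_p+C(1+\iota)^j. \tag{17}$$

Each $\pi_b$ is a product of at most $m$ factors with values in $[0,1]$, and these factors depend on distinct single coordinates. For $k\le p+1$, it has at most $m^k$ nonzero partial derivatives of order $k$, each bounded by $Cs^{-k}$. Together with (15), this gives

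$$|\pi_b|_k\le C(m/s)^k,\qquad[\pi_b]_k\le C(m/s)^{k+\alpha}\qquad(0\le k\le p).$$

Apply Leibniz's rule to $D^p\sum_b\pi_bF_b$, and subtract its values at two points $x$ and $x'$. One of the resulting terms is

$$\sum_b\pi_b(x)\big(D^pF_b(x)-D^pF_b(x')\big).$$

This is a convex combination, so it contributes $\max_b[F_b]_p$ with coefficient exactly one. We bound the remaining terms using (16) and $\lambda_j\le2$:

$$\begin{aligned}
\Big[\sum_b\pi_bF_b\Big]_p&\le\max_b[F_b]_p+C\sum_b\Big(\sum_{k=0}^p[\pi_b]_k|F_b|_{p-k}+\sum_{k=1}^p|\pi_b|_k[F_b]_{p-k}\Big)\\
&\le\max_b[F_b]_p+CmB\Big(\sum_{k=0}^p\lambda_j^{k+\alpha}+\sum_{k=1}^p\lambda_j^k\Big)\\
&\le\max_b[F_b]_p+Cm\lambda_j^\alpha B .
\end{aligned}$$

The second sum in (12) has $[\,\cdot\,]_p$-seminorm at most

$$Cm(W_j+s)s^{-q}\le C(1+\iota)^jm\,\omega_j^{-\beta q}\le C(1+\iota)^j\omega_j^{-\eta}.$$

Combining these estimates with (11) and (17) gives

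$$[G_j]_p\le(1+C\omega_j^{-\eta})\,[G_{j-1}]_p+C(1+\iota)^j\omega_j^{-\eta}.$$

Since $[G_0]_p\le C$ and $\prod_j(1+C\omega_j^{-\eta})$ is bounded by a constant depending only on $q$, the claim follows. □

### 4.4 Lower bounds

Let $\Omega=[0,1]$ with Lebesgue measure, $Y=L^1(0,1)$ and $\nu(U)=\chi_U$. Let $\mathfrak F_q(H,\Gamma)$ be the class of $C^\infty$ functions $J\colon Y\to\mathbb R$ such that $\sup J-\inf J\le\Gamma$ and $J^{(p)}$ is $\alpha$-Hölder continuous on $Y$ with constant $H$. Its members satisfy Assumptions 1 and 2. For $q=2$, they satisfy the hypotheses of [8, Thm. 3].

An *algorithm* queries controls $w_1,w_2,\ldots\in Y$ with $0\le w_k\le1$. After each query, it receives $J(w_k)$ and the Fréchet derivatives of all orders at $w_k$. Each query is a measurable function of the earlier answers and a random seed. The output counts as a query. The algorithm *finds* $U$ if it queries $\chi_U$.

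**Theorem 2** *For every $q>1$ there are $c_1>0$ and $c_2\ge3$, depending only on $q$, with the following property. Let $0<\Gamma\le H$ and $\varepsilon>0$ satisfy*

$$X:=\Gamma\,H^{1/(q-1)}\,\varepsilon^{-q/(q-1)}\ge c_2 .$$

*(a) For every algorithm there is $J\in\mathfrak F_q(H,\Gamma)$ on which, with probability at least $3/4$, it finds no pointwise $\varepsilon$-stationary set within $c_1X$ queries.*

*(b) For every algorithm there is $J\in\mathfrak F_q(H,\Gamma)$ on which, with probability at least $3/4$, it finds no set satisfying (3) within $X/(\log X)^{c_2}$ queries.*

*Proof* For (a), take $\iota=0$ and $u:=1$. For (b), take $\iota=1$ and $u:=M+1$. Write $G:=G_M$ and $n:=n_M\ge T$.

*Step 1: Parameters.* By Lemmas 3 and 5,

$$4u|G|_0\le QT,\qquad2^{q+2}u[G]_p\le Q,\qquad\Big(6u\sum_{i=0}^Mm_is_i\Big)^q\le QT, \tag{18}$$

where $Q\ge1$ can be taken as $Q=C$ in case (a) and $Q=(K+1)^C$ in case (b). Choose the largest $K\ge1$ such that $T=2^K$ satisfies

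$$TQ^{1+q/(q-1)}\le X. \tag{19}$$

It exists if $c_2$ is large enough. By maximality and $K\le\log_2X$, suitable constants give $T\ge c_1X$ in case (a) and $T\ge X/(\log X)^{c_2}$ in case (b). Set

$$\delta:=(\varepsilon Q/H)^{1/(q-1)},\qquad a:=4u\varepsilon\delta .$$

Then (19) and $\Gamma\le H$ imply

$$\varepsilon\delta QT=\Gamma Q^{q/(q-1)}\frac TX\le\Gamma,\qquad\delta^qQT=\frac\Gamma HQ^{1+q/(q-1)}\frac TX\le1. \tag{20}$$

By (18), it follows that $6u\delta\sum_im_is_i\le1$. We can therefore choose disjoint intervals $\Omega_0,\dots,\Omega_M\subseteq[0,1]$ with

$$\mu(\Omega_i)=6\delta m_is_i\quad\text{in case (a)},\qquad\mu(\Omega_i)=\frac1{M+1}\ge6\delta m_is_i\quad\text{in case (b)}.$$

*Step 2: The objective.* Divide each $\Omega_i$ into $N\ge16n^2/\delta^2$ equal cells. For a coordinate $l$ of level $i$, define a function $r_l$ that vanishes outside $\Omega_i$. On each cell of $\Omega_i$, let it be the $l$-th Walsh function of that cell multiplied by a uniformly random sign. All signs are independent of each other and of the seed. For every choice of signs, the $r_l$ are mutually orthogonal and $|r_l|=\chi_{\Omega_i}$. Put

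$$x_l(w):=\frac1\delta\int_0^1r_l\,(2w-1)\,dt,\qquad J(w):=-a\,G(x(w)). \tag{21}$$

We have $\|x(w)-x(w')\|_\infty\le(2/\delta)\|w-w'\|_1$. By (18), the Hölder constant of $J^{(p)}$ is at most

$$a(2/\delta)^q[G]_p\le\varepsilon Q\delta^{1-q}=H .$$

By (18) and (20), the range of $J$ has length at most $a|G|_0\le\varepsilon\delta QT\le\Gamma$. Thus $J\in\mathfrak F_q(H,\Gamma)$.

*Step 3: Stationarity requires the last coordinate.* Let $U\in\Sigma$ and $x:=x(\chi_U)$, and suppose that $|x_n|<\frac12$. In case (a), every coordinate of level $i$ has modulus at most $\mu(\Omega_i)/\delta=6m_is_i$. So part 3 of Lemma 4 applies in both cases. Let $i$ be the level it provides.

With $l$ ranging over the coordinates of level $i$, write

$$\gamma_l:=\partial_lG(x),\qquad\gamma^*:=\max_l\gamma_l\ge1,\qquad\phi:=\sum_l\gamma_lr_l,\qquad v:=2\chi_U-1 .$$

Differentiating (21) gives $g_U=(2a/\delta)\,v\phi$ on $\Omega_i$. Testing $\phi$ against an $r_l$ with $\gamma_l=\gamma^*$ shows that $\int|\phi|\,dt\ge\gamma^*\mu(\Omega_i)$.

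At most $m_i$ of the $\gamma_l$ are nonzero. By part 1 of Lemma 4, these are positive and have $x_l<3s_i$. Therefore

$$\int v\phi\,dt=\delta\sum_l\gamma_lx_l\le3\delta m_is_i\gamma^*\le\tfrac12\gamma^*\mu(\Omega_i).$$

Since $|v|=1$, we conclude that

$$\int_{\Omega_i}g_U^-\,dt=\frac a\delta\int(|\phi|-v\phi)\,dt\ge\frac a{2\delta}\mu(\Omega_i)=2\varepsilon u\,\mu(\Omega_i).$$

In case (a), the mean of $g_U^-$ over $\Omega_i$ is at least $2\varepsilon$, so $U$ is not pointwise $\varepsilon$-stationary. In case (b), the integral is at least $2\varepsilon$, so (3) fails.

*Step 4: Each query reveals one coordinate.* For $1\le k\le n$, let

$$J_k(w):=-a\,G(x_1(w),\dots,x_k(w),0,\dots,0),\qquad O_k:=\{w\in Y:\ |x_l(w)|<\tfrac12\ \ \forall l\ge k\}.$$

By part 2 of Lemma 4, $J=J_k$ on the open set $O_k$. All their derivatives therefore agree on $O_k$.

Consider an auxiliary run in which the $k$-th query $\tilde w_k$ is answered using $J_k$. Then $\tilde w_k$ depends only on the seed and on $r_1,\dots,r_{k-1}$. Condition on these. For $l\ge k$, the variable $x_l(\tilde w_k)$ is a sum of $N$ independent centered terms, each of modulus at most $1/(\delta N)$. Chebyshev's inequality gives

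$$\mathbb P\big(|x_l(\tilde w_k)|\ge\tfrac12\big)\le\frac4{\delta^2N}\le\frac1{4n^2}.$$

Hence, with probability at least $3/4$, we have $\tilde w_k\in O_k$ for all $k\le n$. On this event, induction on $k$ shows that the actual run coincides with the auxiliary run. In particular, $|x_n(w_k)|<\frac12$ for all $k\le n$.

By averaging, some fixed choice of signs has this property with probability at least $3/4$ over the seed. Step 3 and $n\ge T$ complete the proof. □

The objective (21) comes from a control problem with linear dynamics $\dot x_l=\delta^{-1}r_l(t)(2w-1)$, initial state zero and terminal cost $-aG(x(1))$.

**Corollary 1** *Let $0<\Gamma\le H$ and $X\ge c_2$. The worst-case number of queries needed to find a pointwise $\varepsilon$-stationary set for $J\in\mathfrak F_q(H,\Gamma)$, either deterministically or with probability at least $1/2$, is*

$$\Theta\big(\Gamma\,H^{1/(q-1)}\,\varepsilon^{-q/(q-1)}\big),$$

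*with constants depending only on $q$. For criterion (3), it lies between $X/(\log X)^{c_2}$ and $CX$.*

*Proof* The lower bounds are Theorem 2. The hypotheses imply $\varepsilon\le H$, so we may run Algorithm 2 with exact derivatives, $\kappa=0$ and $\Delta_0=\frac12(\varepsilon/(32H))^{1/(q-1)}$. It queries $U_0$ and one further set per iteration. By (8), it stops after at most $CX$ queries. Its output is pointwise $\varepsilon$-stationary and hence also satisfies (3). □

If $H$ is unknown, the choice $\Delta_0=1$ adds $O(1+\log(H/\varepsilon))$ iterations.

The restriction $\Gamma\le H$ reflects the bounded feasible set. By Lemma 1, $|\mathcal J-\mathcal T_{U_0}|\le H$ on all of $\Sigma$. A set that minimizes $\mathcal T_{U_0}$ to within $H$ therefore has optimality gap at most $3H$, and finding it requires no evaluation beyond the one at $U_0$. For $\Gamma>H$, the corollary thus holds with $\Gamma$ replaced by $H$ in $X$.

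## 5 Conclusions and outlook

Under the smoothness hypothesis of [8], and with gradients accurate in $L^\infty$, the first-order condition can be met to within $\varepsilon$ almost everywhere in $O(\varepsilon^{-2})$ evaluations. Higher smoothness and higher derivatives lower the exponent to $q/(q-1)$. These rates are optimal in the worst case. Access to fractional controls improves them by at most a constant factor.

Three questions remain open. For the averaged criterion (3), our bounds differ by a polylogarithmic factor, which comes mainly from the factor $2^M$ in Lemma 5. For $p\ge2$, we have counted evaluations only, and we have not tested numerically whether the savings outweigh the cost of the models. Finally, the worst-case problems have many states and rapidly oscillating coefficients, so faster methods may exist when the state dimension is fixed or the data are regular in time.
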